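\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\ii{\mathrm{i}}
\def\eps{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title[Empty queue probability of a non work-conserving GPS queue]{Insensitive bounds for the empty queue probability of a non work-conserving Generalized Processor Sharing queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a Generalized Processor Sharing (GPS) system with two queues, independent Poisson arrivals, general service times and weights such that $\phi_1+\phi_2>1$. The empty queue probability is then no longer $1-\rho$, and we ask what the loads still say about it. For every stable pair of loads, we compute its supremum over all service time distributions, and we determine its infimum up to a factor depending only on the weights. The infimum is governed by an explicit arcsine exponent. For service times with finite variance, we then show that the empty queue probability vanishes at the corner of the stability region with an exponent that varies continuously with the second moments. For equal weights and equal loads, we finally prove that identical exponential service times give the exact minimum among mixtures of exponentials.
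\end{abstract}

\maketitle

\section{Introduction}

In a Generalized Processor Sharing (GPS) system with two queues, queue $\#i$ is served at speed $\phi_i\in(0,1)$ while both queues contain work, and at speed $1$ while the other queue is empty. Jobs join queue $\#i$ at the points of a Poisson process with rate $\lambda_i>0$ and have i.i.d.\ sizes distributed as $B_i>0$. The two inputs are independent and have finite loads $\rho_i=\lambda_i\E B_i$. When $\phi_1+\phi_2=1$, the stationary probability $p$ that both queues are empty is $1-\rho_1-\rho_2$, whatever the service time distributions.

Guillemin \cite{G} considered the non work-conserving case $\phi_1+\phi_2>1$, where this formula fails. For exponential service times, he expressed $p$ through the exponential of a Cauchy integral. The system is an instance of the coupled processors of Fayolle and Iasnogorodski \cite{FI}. That model was solved for general service times by Cohen and Boxma \cite{CB} and for L\'evy inputs by Boxma and Ivanovs \cite{BI}; see also the decompositions in \cite{Iv}. These solutions involve the entire service time distributions through Wiener-Hopf factors, and they do not show how large or how small $p$ can be.

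Our question is what remains of the $(1-\rho)$ formula: \emph{if only the loads are known, which values can $p$ take?} Put $r_i=\rho_i/\phi_i$, number the queues so that $r_2\le r_1$, and define
\begin{equation}\label{defs}
\begin{gathered}
D=1-\rho_1-(1-\phi_1)r_2,\qquad \eps=1-r_2,\\
\chi=\frac2\pi\arcsin\frac{\phi_1+\phi_2-1}{\phi_1\phi_2+(1-\phi_1)(1-\phi_2)} .
\end{gathered}
\end{equation}
The stability condition is $D>0$, and $\eps$ measures the distance to the corner $(\phi_1,\phi_2)$ of the stability region. We prove that for all service time distributions
\begin{equation}\label{main}
D\,\eps^{\chi}\le p\le p^*,
\end{equation}
where the left-hand side is to be multiplied by $2/3$ if $r_1>1$.

The bound $p^*$ is an explicit piecewise rational function of the loads, of the order of $D$, and it is the exact supremum. The lower bound is attained, at all loads, up to a factor depending only on the weights, so the exponent $\chi$ cannot be improved. This bound interpolates between two exact formulas: $1-\rho_1-\rho_2$ for $\phi_1+\phi_2=1$, where $\chi=0$, and $(1-\rho_1)(1-\rho_2)$ for $\phi_1=\phi_2=1$, where $\chi=1$. For fixed service time distributions with finite variance, we show that $p=D\eps^{\gamma+o(1)}$ near the corner. The exponent $\gamma$ is explicit and takes every value in $(0,\chi]$.

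The closest earlier bounds known to us are those of Bonald and Prouti\`ere \cite{BP} and Bonald \emph{et al} \cite{BBHP}. They rest on stochastic monotonicity, and are accompanied there by limiting regimes with separated time scales, which are also insensitive. For our system, comparison with two queues always served at speeds $\phi_1$ and $\phi_2$ gives $p\ge(1-r_1)(1-r_2)$. This has the wrong exponent at the corner and is void for $r_1\ge1$. We shall see that the larger of the two time scale separation limits is the supremum of $p$, whereas near the corner the infimum is of smaller order than both. To our knowledge, neither \eqref{main} nor the asymptotics of $p$ have been obtained before, even for exponential service times.

We start from the factorization of \cite{CB,BI}, which we rederive in the form we need. The upper bound then comes from a monotone coupling. For the lower bound, we write $\log(p/D)/\log\eps$ as an average of an elementary function, and show that the functions to be factorized stay in a sector of opening $\pi/4$ when $r_1\le1$.

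Section~\ref{model} sets up the model and Section~\ref{repr} gives two representations of $p$. The bounds are proved in Section~\ref{bounds}. Section~\ref{asymptotics} contains the asymptotics, the optimality of $\chi$ and a consequence for the work-conserving system. The symmetric system is treated in Section~\ref{symmetric}, and Section~\ref{conclusion} lists what is left open.

\section{Model and preliminary results}
\label{model}

\subsection{Stability condition}

Let $\delta=\phi_1+\phi_2-1$. We assume $\delta>0$, except where the case $\delta=0$ is explicitly mentioned. A stationary regime exists when
$$
1-\rho_1-(1-\phi_1)r_2>0\quad\mbox{and}\quad 1-\rho_2-(1-\phi_2)r_1>0 ;
$$
see \cite{KW} and \cite[Section~1.2]{BI}. The second quantity equals $D+\delta(r_1-r_2)$. Since $r_2\le r_1$, the condition reduces to $D>0$, which we assume throughout. Set
$$
c_+=\frac{\phi_1}{1-\phi_1},\qquad c_-=\frac{1-\phi_2}{\phi_2},\qquad \ell=\log\frac1\eps .
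$$
Then $0<D\le\eps<1$ and
\begin{equation}\label{elem}
c_+-c_-=\frac{\delta}{(1-\phi_1)\phi_2},\quad
\frac{D}{1-\phi_1}=c_+(1-r_1)+\eps,\quad
\sin\frac{\pi\chi}2=\frac{c_+-c_-}{c_++c_-}.
\end{equation}
In particular $-\eps\le r_1-1<\eps/c_+$.

\subsection{Functional equation}

Let $V_i$ be the stationary workload of queue $\#i$ divided by $\phi_i$. In these units the job sizes are $\tilde B_i=B_i/\phi_i$. Both speeds are $1$ when both queues are busy, and a queue served alone has speed $1/\phi_1=1+1/c_+$ or $1/\phi_2=1+c_-$. For $\Re s\ge0$, let
$$
\psi_i(s)=s-\lambda_i\big(1-\E e^{-s\tilde B_i}\big),\qquad F_i(s)=\E\big(e^{-sV_i};\,V_i>0=V_{3-i}\big).
$$
Applying the generator to $e^{-s_1v_1-s_2v_2}$ and taking stationary expectations gives
\begin{multline}\label{fund0}
(\psi_1(s_1)+\psi_2(s_2))\,\E e^{-s_1V_1-s_2V_2}\\=(s_1-c_-s_2)F_2(s_2)+(s_2-s_1/c_+)F_1(s_1)+(s_1+s_2)p .
\end{multline}
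We have $\phi_2(s_1-c_-s_2)+\phi_1(s_2-s_1/c_+)=\delta(s_1+s_2)$, which is the counterpart of the linear relation between boundary coefficients exploited in \cite{G}. With $G_i=F_i+\phi_ip/\delta$, the right-hand side of \eqref{fund0} thus equals
\begin{equation}\label{fund}
(s_1-c_-s_2)G_2(s_2)+(s_2-s_1/c_+)G_1(s_1).
\end{equation}
Set one variable to $0$, divide by the other and let it tend to $0$. We obtain $1-r_1=G_2(0)-G_1(0)/c_+$ and $\eps=G_1(0)-c_-G_2(0)$. By \eqref{elem},
\begin{equation}\label{G2}
G_2(0)=\phi_2D/\delta,\qquad G_2(+\infty)=\phi_2p/\delta .
\end{equation}

\subsection{Zeros of the kernel}

Let $\tau_i(x)$ be the time needed to empty an isolated unit speed queue with input $(\lambda_i,\tilde B_i)$ and initial work $x$. We recall some classical facts; see \cite[Sections 3, 5.2 and 6.3]{BI}. For $\Re w\ge0$,
$$
\E\big(e^{-w\tau_i(x)};\tau_i(x)<\infty\big)=e^{-x\Phi_i(w)},\qquad \psi_i(\Phi_i(w))=w,\qquad \Re\Phi_i(w)\ge0 .
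$$
The function $\Phi_i$ is continuous for $\Re w\ge0$. For $\Re w>0$ it is analytic, and it is the only root of $\psi_i(s)=w$ with positive real part. The number $\Phi_i(0)$ is the largest zero of the convex function $\psi_i$ on $[0,\infty)$, and it vanishes if and only if $r_i\le1$.

Let $R_i$ be independent of the input, with density $\P(\tilde B_i>x)/\E\tilde B_i$. Then $\psi_i(s)/s=1-r_i\E e^{-sR_i}$, and hence
\begin{equation}\label{kappa}
\kappa_i(w):=\frac{w}{\Phi_i(w)}=1-r_i\E e^{-\Phi_i(w)R_i}=1-\bar r_i\,\E e^{-w\xi_i}.
\end{equation}
Here $\bar r_i=\min(r_i,1)$, and $\xi_i>0$ is distributed as $\tau_i(R_i)$ conditioned to be finite. The event $\tau_i(R_i)=t$ forces $R_i$ to equal $t$ minus the input on $[0,t]$, so $\xi_i$ has no atoms. Consequently $\Re\kappa_i(\ii\theta)>0$ for $\theta>0$.

\begin{lemma}\label{sector}
For $\theta>0$, we have $0\le\Im\kappa_i(\ii\theta)\le\Re\kappa_i(\ii\theta)+\frac12(r_i-1)^+$. In particular, $\arg\kappa_i(\ii\theta)\in[0,\pi/4]$ if $r_i\le1$.
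\end{lemma}

\begin{proof}
We drop the index and write $\kappa=\kappa(\ii\theta)$ and $s=\Phi(\ii\theta)$. Since
$$
s=\ii\theta/\kappa=\theta(\Im\kappa+\ii\Re\kappa)/|\kappa|^2,
$$
we have $\Im\kappa\ge0$ and $\Im s>0$. We may assume that $\Im\kappa>0$, that is, $\Re s>0$. Direct integration gives
\begin{equation}\label{psiq}
\psi(s)=(1-r)s+s^2q(s),\qquad q(s)=\lambda\int_0^\infty e^{-sx}\,\E(\tilde B-x)^+dx .
\end{equation}
As $\kappa=\psi(s)/s$ and $\kappa s=\ii\theta$, it follows that
\begin{equation}\label{quad}
\kappa(\kappa-1+r)=\ii\theta\,q(s).
\end{equation}
The function $x\mapsto e^{-x\Re s}\E(\tilde B-x)^+$ is integrable and nonincreasing, so its sine transform is nonnegative. Hence $\Im q(s)\le0$. The real part of \eqref{quad} now gives $(\Im\kappa)^2\le(\Re\kappa)^2+(r-1)\Re\kappa$, and the lemma follows.
\end{proof}

\section{Representations of the empty queue probability}
\label{repr}

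\subsection{A series}

Let $S_j$ be a sum of $j$ copies of $\xi_1$ and $S'_k$ a sum of $k$ copies of $\xi_2$, all independent. For $c\ge0$ and integers $j,k\ge0$ with $j+k\ge1$, define
$$
m_c(j,k)=\frac{(j+k-1)!}{j!\,k!}\,\frac{(c\bar r_1)^jr_2^k}{(1+c)^{j+k}},\qquad
H(c)=\sum_{j,k}m_c(j,k)\,\P(S_j<S'_k).
$$
Expanding the logarithm and using \eqref{kappa}, we get for imaginary $w$
\begin{equation}\label{logexp}
-\log\frac{c\kappa_1(w)+\kappa_2(\pm w)}{1+c}=\sum_{j,k}m_c(j,k)\,\E e^{-w(S_j\pm S'_k)} .
\end{equation}
In particular,
\begin{equation}\label{mass}
\sum_{j,k}m_c(j,k)=\log\frac{1+c}{c(1-\bar r_1)+\eps}<\infty .
\end{equation}
The following result is in substance contained in \cite[Chapter III.3]{CB} and \cite{BI}.

\begin{proposition}\label{series}
If $\delta>0$, then $p=D\exp\big(H(c_+)-H(c_-)\big)$. If $\delta=0$, then, with $c=\phi_1/\phi_2$,
$$
\P(V_1=0<V_2)=-\frac{D}{\phi_1}\,cH'(c).
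$$
\end{proposition}

\begin{proof}
Put $L_c(w)=c\kappa_1(w)+\kappa_2(-w)$. Split the expectations in \eqref{logexp} according to the sign of $S_j-S_k'$, which is almost surely nonzero. This gives
$$
L_c=(1+c)\exp(-H_c^+-H_c^-),
$$
where $H_c^\pm$ is bounded and continuous in $\pm\Re w\ge0$ and analytic inside. Moreover, $H^-_c(0)=H(c)$ and $H_c^-(-\infty)=0$.

For imaginary $w\neq0$, the kernel vanishes at $s_1=\Phi_1(w)=w/\kappa_1(w)$ and $s_2=\Phi_2(-w)=-w/\kappa_2(-w)$. By \eqref{fund},
$$
c_+L_{c_-}(w)G_2(\Phi_2(-w))=L_{c_+}(w)G_1(\Phi_1(w)).
$$
On the imaginary axis, the function $G_2(\Phi_2(-w))\exp(H^-_{c_+}-H^-_{c_-})$ is therefore a constant multiple of $G_1(\Phi_1(w))\exp(H^+_{c_-}-H^+_{c_+})$. The former is bounded and analytic in the left half-plane and the latter in the right one. By the theorems of Morera and Liouville, both are constant. Comparing $w=0$ with $w\to-\infty$ and using \eqref{G2} gives the first formula.

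If $\delta=0$, then $c_\pm=c$ and $p=D$. The same substitution in \eqref{fund0} yields
$$
F_2(\Phi_2(-w))-\frac1cF_1(\Phi_1(w))=p\,\frac{\kappa_1(w)-\kappa_2(-w)}{L_c(w)}=-p(1+c)\,\partial_c(H_c^++H_c^-).
$$
The series converge geometrically and may be differentiated termwise. As before, $F_2(\Phi_2(-w))+p(1+c)\partial_cH_c^-(w)$ is constant, and it tends to $0$ as $w\to-\infty$. It remains to take $w=0$ and to note that $1+c=c/\phi_1$.
\end{proof}

\subsection{An average}

In this subsection, $c_-<c_+$ may be any two positive numbers. For $|\Im z|<\pi$, let
$$
\Lambda(z)=\log(1+c_+e^z)-\log(1+c_-e^z).
$$
Define $\alpha\in(0,\pi/2)$ by $\sin\alpha=(c_+-c_-)/(c_++c_-)$, and let $x_0=-\frac12\log(c_+c_-)$. Then
\begin{equation}\label{Lprime}
\Lambda'(z)=\frac{(c_+-c_-)e^z}{(1+c_+e^z)(1+c_-e^z)}=\frac{\sin\alpha}{1+\cos\alpha\,\cosh(z-x_0)} .
\end{equation}
For $\theta>0$, write $\log\kappa_i(\ii\theta)=z_i=x_i+\ii y_i$. By Lemma~\ref{sector}, $y_1\in[0,\pi/2)$ and $y_2\in[0,\pi/4]$. Set
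$$
a(\theta)=\frac12\int_{-1}^1\Re\Lambda'\big(x_1-x_2+\ii(y_1+ty_2)\big)\,dt,\qquad
\nu(d\theta)=\frac2\pi\,y_2\,\frac{d\theta}\theta .
$$
The function $a$ is bounded, since $\Lambda'$ is bounded in the strip $|\Im z|\le3\pi/4$.

\begin{proposition}\label{average}
The measure $\nu$ on $(0,\infty)$ is nonnegative with total mass $\ell$, and
\begin{equation}\label{avg}
H(c_-)-H(c_+)=\frac1\pi\int_0^\infty\Im\big[\Lambda(z_1-\bar z_2)-\Lambda(z_1-z_2)\big]\frac{d\theta}\theta=\int_0^\infty a\,d\nu .
\end{equation}
\end{proposition}

\begin{proof}
For distinct $u,v\ge0$, Dirichlet's integral gives
$$
\frac1\pi\int_{1/T}^T\big[\sin\theta(u+v)-\sin\theta(u-v)\big]\frac{d\theta}\theta\longrightarrow \mathbf 1_{\{u<v\}}\qquad(T\to\infty),
$$
and the left-hand side is bounded uniformly in $u,v,T$. We take $u=S_j$ and $v=S_k'$. The imaginary part of \eqref{logexp} and dominated convergence yield
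$$
H(c)=\lim_{T\to\infty}\frac1\pi\int_{1/T}^T\big[\arg(ce^{z_1}+e^{z_2})-\arg(ce^{z_1}+e^{\bar z_2})\big]\frac{d\theta}\theta .
$$
The bracket equals $2y_2+\arg(1+ce^{z_1-z_2})-\arg(1+ce^{z_1-\bar z_2})$. For $c=0$, this shows that $\nu$ has mass $H(0)=\ell$. Subtracting the formulas for $c_-$ and $c_+$ gives the first equality in \eqref{avg}. For the second, integrate $\Lambda'$ along the vertical segment from $z_1-z_2$ to $z_1-\bar z_2$.
\end{proof}

This proof uses only the last expression of $\kappa_1$ in \eqref{kappa}. Equation~\eqref{avg} therefore remains true if $\bar r_1$ is replaced by a smaller positive number, in both $H$ and $\kappa_1$.

\section{Insensitive bounds}
\label{bounds}

\subsection{The supremum}

Write $\pi_{jk}=\P(S_j<S_k')$, which is nonincreasing in $j$ and nondecreasing in $k$. Since $\pi_{j0}=0$ and $\pi_{0k}=1$, we have
\begin{equation}\label{split}
H(c)=\log\frac{1+c}{c+\eps}+M(c)\Pi(c),
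\end{equation}
where
$$
M(c)=\sum_{j,k\ge1}m_c(j,k),\qquad \Pi(c)=\frac1{M(c)}\sum_{j,k\ge1}m_c(j,k)\pi_{jk}\in[0,1].
$$

\begin{lemma}\label{monotone}
We have $\Pi(c_+)\le\Pi(c_-)$.
\end{lemma}

\begin{proof}
Let $f_i(y)=e^{-y}(e^{\bar r_iy}-1)$, and let $Y_c$ have density $f_1(cy)f_2(y)/(yM(c))$ on $(0,\infty)$. The identity
$$
m_c(j,k)=\int_0^\infty e^{-(1+c)y}\frac{(c\bar r_1y)^j}{j!}\frac{(r_2y)^k}{k!}\frac{dy}y
$$
shows that this is a probability density and that $\Pi(c)=\E\,Q(cY_c,Y_c)$. Here $Q(x,y)=\E\pi_{JK}$, where $J$ and $K$ are independent Poisson variables with parameters $\bar r_1x$ and $r_2y$, conditioned to be positive. Such variables increase stochastically with their parameter. Hence $Q$ is nonincreasing in $x$ and nondecreasing in $y$.

Since $\bar r_i\le1$, the function
$$
\frac{yf_i'(y)}{f_i(y)}=-(1-\bar r_i)y+\frac{\bar r_iy}{e^{\bar r_iy}-1}
$$
is decreasing. It follows that $f_1(c_+y)/f_1(c_-y)$ decreases in $y$, so that $Y_{c_+}$ is stochastically smaller than $Y_{c_-}$. The variable $cY_c$ has density proportional to $f_1(x)f_2(x/c)/x$, and $f_2(x/c_+)/f_2(x/c_-)$ increases in $x$. So $c_+Y_{c_+}$ is stochastically larger than $c_-Y_{c_-}$.

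Construct $Y_{c_+}$ and $Y_{c_-}$ by applying their quantile functions to the same uniform variable. Then $Y_{c_+}\le Y_{c_-}$ and $c_+Y_{c_+}\ge c_-Y_{c_-}$ hold simultaneously, and the monotonicity of $Q$ completes the proof.
\end{proof}

Define
\begin{align*}
p_{\rm slow}&=(1-\rho_2)\Big(1-\frac{\rho_1}{1-(1-\phi_1)r_2}\Big),\\
p_{\rm fast}&=\begin{cases}(1-\rho_1)\Big(1-\dfrac{\rho_2}{1-(1-\phi_2)r_1}\Big)&\mbox{if } r_1<1,\\ D&\mbox{if }r_1\ge1.\end{cases}
\end{align*}

\begin{theorem}\label{upper}
For given weights with $\delta>0$ and given stable loads, the supremum of $p$ over all service time distributions is
$$
p^*=\max(p_{\rm slow},p_{\rm fast})\in[(1-\phi_2)D,\,D].
$$
If $(\lambda_1,B_1)$ is replaced by $(\lambda_1/t,tB_1)$, then $p$ is continuous in $t$. It tends to $p_{\rm slow}$ as $t\to\infty$ and to $p_{\rm fast}$ as $t\to0$.
\end{theorem}

\begin{proof}
By Proposition~\ref{series}, Equation~\eqref{split} and Lemma~\ref{monotone},
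$$
\log\frac pD\le\log\frac{(1+c_+)(c_-+\eps)}{(c_++\eps)(1+c_-)}+\Pi(c_-)\big(M(c_+)-M(c_-)\big).
$$
The right-hand side is affine in $\Pi(c_-)\in[0,1]$. At $\Pi(c_-)=0$ it equals
$$
\log\frac{1-\rho_2}{1-(1-\phi_1)r_2}=\log\frac{p_{\rm slow}}D .
$$
Put $\eps_1=1-\bar r_1$. Removing the terms with $k=0$ from \eqref{mass} gives
$$
\log\frac{1+c}{c+\eps}+M(c)=\log\frac{1+c\eps_1}{\eps+c\eps_1}.
$$
The value at $\Pi(c_-)=1$ is therefore
$$
\log\frac{(1+c_+\eps_1)(\eps+c_-\eps_1)}{(\eps+c_+\eps_1)(1+c_-\eps_1)}=\log\frac{p_{\rm fast}}D .
$$
Hence $p\le p^*$. These expressions also show that $(1-\phi_2)D\le p_{\rm slow}\le D$ and $p_{\rm fast}\le D$.

The rescaling preserves the loads and replaces $\xi_1$ by $t\xi_1$. For $j,k\ge1$, the probability $\P(tS_j<S_k')$ is continuous in $t$, with limit $0$ at infinity and $1$ at zero. The remaining assertions follow by dominated convergence.
\end{proof}

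\subsection{The lower bound}

For $|y|\le\pi/2$, let
$$
g(y)=\int_0^y\frac{\sin\alpha\,du}{1+\cos\alpha\cos u}=2\arctan\Big(\tan\frac\alpha2\,\tan\frac y2\Big),
$$
so that $g(\pi/2)=\alpha$. The derivative $g'$ is even. It is also convex, being the reciprocal of a positive concave function. Since $\Re(1/\zeta)\le1/\Re\zeta$ when $\Re\zeta>0$, Equation~\eqref{Lprime} gives
\begin{equation}\label{ridge}
\Re\Lambda'(x+\ii y)\le\frac{\sin\alpha}{1+\cos\alpha\cosh(x-x_0)\cos y}\le g'(y),\qquad |y|\le\frac\pi2,
\end{equation}
with equality for $x=x_0$.

\begin{lemma}\label{key}
Let $0<c_-<c_+$. If $y_1\le\pi/4$ for all $\theta>0$, then $H(c_-)-H(c_+)\le\frac{2\alpha}\pi\ell$.
\end{lemma}

\begin{proof}
By \eqref{ridge}, $a(\theta)\le\frac12\int_{-1}^1g'(y_1+ty_2)\,dt$. On the square $[-\pi/4,\pi/4]^2$, the right-hand side is a convex function of $(y_1,y_2)$ and is even in each variable. It is thus maximal at $(\pi/4,\pi/4)$, where it equals $\frac2\pi g(\pi/2)=2\alpha/\pi$. We conclude by Proposition~\ref{average}.
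\end{proof}

\begin{theorem}\label{lower}
Let $\delta>0$ and let the system be stable. For all service time distributions,
$$
p\ge D\eps^\chi\quad\mbox{if } r_1\le1,\qquad\qquad p\ge\tfrac23D\eps^\chi\quad\mbox{if } r_1>1 .
$$
\end{theorem}

\begin{proof}
By \eqref{elem}, $2\alpha/\pi=\chi$. For $r_1\le1$, the result follows from Proposition~\ref{series} and Lemmas~\ref{sector} and~\ref{key}.

For $r_1>1$, put $\eta=(r_1-1)/2$. Replace $\bar r_1=1$ by $1/(1+\eta)$, and call $\tilde H$ the resulting series. The function $\kappa_1$ becomes $(\kappa_1+\eta)/(1+\eta)$, whose argument at $\ii\theta$ lies in $[0,\pi/4]$ by Lemma~\ref{sector}. By the remark following Proposition~\ref{average}, Lemma~\ref{key} applies to $\tilde H$. The replacement does not increase any weight $m_c(j,k)$, so \eqref{mass} gives
$$
0\le H(c)-\tilde H(c)\le\log(1+c\eta/\eps).
$$
Stability implies $c_-\eta<c_+\eta<\eps/2$. Hence $H(c_-)-H(c_+)\le\chi\ell+\log(3/2)$.
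\end{proof}

In the notation of \cite[Corollary 1]{G}, we have $D/p=\varphi_Y(1)$. For $r_2\le r_1\le1$, the two theorems thus give $1\le\varphi_Y(1)\le(1-\rho_2/\phi_2)^{-\chi}$.

\section{Asymptotics at the corner of the stability region}
\label{asymptotics}

We now fix the distributions of $B_1$ and $B_2$, with finite second moments, and let the arrival rates vary. Define
\begin{equation}\label{gamma}
b_i=\frac{\E B_i^2}{2\phi_i\E B_i},\qquad \sigma=\sqrt{\frac{b_1}{b_2}},\qquad
\gamma=\frac2\pi\big(\arctan(c_+\sigma)-\arctan(c_-\sigma)\big).
\end{equation}

\begin{lemma}\label{corner}
Let $\eps\to0$ with $r_1-1=O(\eps)$. Uniformly for $c_-<c_+$ in a compact subset of $(0,\infty)$,
$$
H(c_-)-H(c_+)=\gamma\ell+(c_+-c_-)\,o(\ell).
$$
If $B_1$ and $B_2$ have finite third moments, then $o(\ell)$ may be replaced by $O(1)$.
\end{lemma}

\begin{proof}
The functions $q_i$ of \eqref{psiq} are now continuous for $\Re s\ge0$, and $q_i(0)=r_ib_i$. In particular \eqref{quad} holds for all $\theta>0$. Let
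$$
\omega(t)=\max_i\,\sup\{|q_i(s)/q_i(0)-1|:\ |s|\le t,\ \Re s\ge0\}.
$$
This function does not depend on the arrival rates and tends to $0$ with $t$. It is $O(t)$ if the third moments are finite.

We first localize $\Phi_i$. By \eqref{psiq}, $|\psi_i(s)|\ge b_i|s|^2/2-O(\eps)|s|$ when $\eps$ and $|s|$ are small, and the same bound holds for $\psi_i(s)$ itself when $s$ is real. We can therefore choose $C$, and then $K$, so large that the following holds for every $\theta\in I:=[K\eps^2,1/K]$. On the half circle $\{|s|=C\sqrt\theta,\ \Re s\ge0\}$ we have $|\psi_i|>\theta$, and $\psi_i(C\sqrt\theta)>0$. By convexity, $\Phi_i(0)<C\sqrt\theta$. The continuous path $u\mapsto\Phi_i(\ii u)$, $0\le u\le\theta$, cannot meet the half circle, because $|\psi_i|=u$ along it. Hence $|\Phi_i(\ii\theta)|<C\sqrt\theta$ on $I$.

Put $e(\theta)=\eps/\sqrt\theta+\omega(C\sqrt\theta)$, which is uniformly small on $I$ for large $K$. On $I$, Equation~\eqref{quad} gives first $\kappa_i(\ii\theta)=O(\sqrt\theta)$, and then $\kappa_i(\ii\theta)^2=\ii b_i\theta\,(1+O(e(\theta)))$. As $\Re\kappa_i>0$, we obtain
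$$
z_i=\tfrac12\log(b_i\theta)+\tfrac{\ii\pi}4+O(e(\theta)),\qquad\theta\in I.
$$

Let $E=1+\int_Ie(\theta)\,d\theta/\theta$. Then $E=o(\ell)$, and $E=O(1)$ if the third moments are finite. The estimate on $y_2$ gives $\nu(I)=\ell+O(E)$. Since $\nu$ has total mass $\ell$, the complement of $I$ has mass $O(E)$.

By \eqref{Lprime}, both $\Lambda'$ and $\Lambda''$ are $O(c_+-c_-)$ in the strip $|\Im z|\le3\pi/4$. Hence $a=O(c_+-c_-)$ everywhere, and on $I$
$$
a(\theta)=\frac2\pi\Im\Lambda\Big(\log\sigma+\frac{\ii\pi}2\Big)+(c_+-c_-)O(e(\theta)).
$$
The first term is $\gamma$. Therefore $\int a\,d\nu=\gamma\ell+(c_+-c_-)O(E)$, and Proposition~\ref{average} completes the proof.
\end{proof}

Stability implies $r_1-1=O(\eps)$, so Proposition~\ref{series} and Lemma~\ref{corner} give the following result.

\begin{theorem}\label{exponent}
Let $\delta>0$ and let $B_1$ and $B_2$ have fixed distributions with finite variance. As $\eps\to0$ through stable loads with $r_2\le r_1$,
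$$
p=D\,\eps^{\gamma+o(1)},
$$
where $\gamma$ is given by \eqref{gamma}. If the third moments are finite, then $p/(D\eps^\gamma)$ stays between two positive constants.
\end{theorem}

Along a ray entering the corner from inside the stability region, $D$ is of order $\eps$, so that $p$ vanishes with exponent $1+\gamma$. The number $1-\gamma$ is the parameter of Varadhan and Williams \cite{VW} for the associated reflected Brownian motion. The exponent thus agrees with what a scaling argument would suggest from the driftless invariant measure found in \cite{W}.

As $\sigma$ varies, $\gamma$ covers $(0,\chi]$, and $\gamma=\chi$ exactly when $c_+c_-\sigma^2=1$. For exponential service times with means $1/\mu_i$, this condition reads
\begin{equation}\label{worst}
(1-\phi_1)\mu_1=(1-\phi_2)\mu_2 .
\end{equation}

\begin{corollary}\label{inf}
Let $\delta>0$. There is a constant $C$, depending only on $\phi_1$ and $\phi_2$, such that for all stable loads the infimum $p_*$ of $p$ over all service time distributions satisfies
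$$
\tfrac23D\eps^\chi\le p_*\le CD\eps^\chi .
$$
The upper estimate is achieved by exponential service times satisfying \eqref{worst}.
\end{corollary}

\begin{proof}
The lower estimate is Theorem~\ref{lower}. For the upper one, take $\mu_i=1/(1-\phi_i)$; a common rescaling of the $\mu_i$ at fixed loads does not change $p$. Use Theorem~\ref{exponent} for small $\eps$, and $p\le D$ otherwise.
\end{proof}

In the work-conserving system, the probability that exactly one queue is empty is not given by the $(1-\rho)$ formula. Our estimates bound it with an optimal constant.

\begin{corollary}\label{wc}
Let $\phi_1+\phi_2=1$, $\rho=\rho_1+\rho_2<1$ and $r_2\le r_1$. If $r_1\le1$, then for all service time distributions
$$
\P(V_1=0<V_2)\le\frac{1-\rho}{\pi\phi_1}\log\frac1{1-r_2}.
$$
For fixed distributions with finite variance, the ratio of the left-hand side to the right-hand side tends to $2c\sigma/(1+c^2\sigma^2)$ as $r_2\to1$, where $c=\phi_1/\phi_2$. In particular, the constant $1/\pi$ is optimal.
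\end{corollary}

\begin{proof}
Divide Lemmas~\ref{key} and~\ref{corner} by $c_+-c_-$ and let $c_\pm\to c$. We get respectively
$$
-cH'(c)\le\frac\ell\pi\qquad\mbox{and}\qquad -cH'(c)=\frac{2c\sigma}{1+c^2\sigma^2}\,\frac\ell\pi+o(\ell).
$$
Now apply the second part of Proposition~\ref{series}.
\end{proof}

\section{The symmetric system}
\label{symmetric}

For equal weights and loads, the formula of \cite{G} is an exact lower bound over a large class of distributions. Recall that mixtures of exponentials are the distributions with a completely monotone density. They include the Pareto (Lomax) laws, and the Weibull and gamma laws with shape parameter at most $1$.

\begin{theorem}\label{sym}
Let $\phi_1=\phi_2=\phi>1/2$ and $\rho_1=\rho_2<\phi$. Let $p_{\exp}$ be the empty queue probability for exponential service times with equal means. If $B_1$ and $B_2$ are mixtures of exponentials, not necessarily the same, then $p\ge p_{\exp}$. Over this class, the values of $p$ form an interval with end points $p_{\exp}$ and $p^*$.
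\end{theorem}

\begin{proof}
Here $D=\eps$, and $c_+c_-=1$, so that $x_0=0$. By \eqref{logexp}, \eqref{mass} and Dirichlet's integral, $\int_0^\infty\arg(ce^{z_1}+e^{z_2})\,d\theta/\theta=\pi\ell/2$ for every $c$. The term $\Lambda(z_1-z_2)$ therefore contributes nothing to \eqref{avg}. By \eqref{ridge} and the convexity of $g$ on $[0,\pi/2]$,
$$
\Im\Lambda(z_1-\bar z_2)\le g(y_1+y_2)\le\tfrac12\big(g(2y_1)+g(2y_2)\big),
$$
with equality if $z_1=z_2$. Hence
\begin{equation}\label{J}
\log\frac\eps p\le\frac{J(\kappa_1)+J(\kappa_2)}2,\qquad J(\kappa)=\frac1\pi\int_0^\infty g\big(2\arg\kappa(\ii\theta)\big)\frac{d\theta}\theta,
\end{equation}
with equality for identically distributed service times. Lemma~\ref{subord} in the Appendix shows that, among mixtures of exponentials, $J$ is largest for the exponential distribution. This proves $p\ge p_{\exp}$. The last assertion follows from Theorem~\ref{upper} by rescaling one of the two exponential distributions.
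\end{proof}

In the same symmetric system, suppose that $B_1$ and $B_2$ have a common but arbitrary distribution. The equality case of \eqref{J} and the bound $g(y)\ge g'(0)y=(2\phi-1)y$ then complement Theorem~\ref{lower}:
$$
\eps^{\,1+\frac4\pi\arctan(2\phi-1)}\le p\le\eps^{\,2\phi}.
$$
For $\phi=3/4$, for instance, $\eps^{1.591}\le p\le\eps^{1.5}$ at every stable load.

\section{Conclusion}
\label{conclusion}

When $\phi_1+\phi_2>1$, the $(1-\rho)$ formula is replaced by a range of values. Its upper end is explicit and of order $D$, and it is approached by separating the time scales of the two queues. Its lower end is of order $D\eps^\chi$, and this order is reached by exponential service times with matched time scales.

We have determined the exact infimum only for the symmetric system with mixtures of exponentials. Over all distributions, we conjecture that it coincides with the infimum over deterministic service times. We also do not know whether the factor $2/3$ in Theorem~\ref{lower} can be removed.

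\appendix

\section{Extremality of the exponential distribution}

Fix $r\in(0,1)$. Let $\psi_e(s)=s(1-r/(1+s))$, $\Phi_e$ and $\kappa_e$ correspond to exponential jobs with mean $1$ and load $r$. The proof below is a version of Littlewood's subordination principle \cite{L}.

\begin{lemma}\label{subord}
If $\kappa$ corresponds to a mixture of exponentials with load $r$, then $J(\kappa)\le J(\kappa_e)$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the open first quadrant. The harmonic function $\arg\kappa$ is bounded on $\Omega$ and vanishes on the real axis. By Lemma~\ref{sector} and the maximum principle, it takes its values in $[0,\pi/4]$. The same holds for $\kappa_e$.

For $w\in\Omega$, the point $s=\Phi(w)$ has positive real part, and it is not real because $\psi(s)=w$. Since $\Im\Phi(\ii\theta)>0$, continuity shows that $s\in\Omega$. Moreover, $\arg s+\arg\kappa(w)=\arg w$.

The variable $R$ in \eqref{kappa} is again a mixture of exponentials, so $\E e^{-sR}$ is an average of the points $1/(1+sv)$, $v>0$. The map $z\mapsto1/(1+z)$ sends the sector $\{0<\arg z\le\arg s\}$ onto a circular segment, which is convex. Hence $\E e^{-sR}=1/(1+\tilde s)$ for some $\tilde s$ in this sector, and $\kappa(w)=1-r/(1+\tilde s)$. Define
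$$
f(w)=\psi_e(\tilde s)=\tilde s\,\kappa(w)=\frac{\kappa(w)(\kappa(w)-1+r)}{1-\kappa(w)} .
$$
Then $0<\arg f(w)\le\arg w$. Thus $f$ maps $\Omega$ into itself, $\Phi_e(f(w))=\tilde s$, and $\kappa=\kappa_e\circ f$. As $\E e^{-sR}$ has positive real part for $\Re s\ge0$, the function $f$ is analytic for $\Re w>0$ and continuous on $\overline\Omega$. It is an increasing bijection of $(0,\infty)$, since $\kappa$ increases there from $1-r$ to $1$.

Let $U$ be bounded and continuous on $\overline\Omega$, harmonic in $\Omega$, zero on the real axis and nonnegative on the imaginary axis. Poisson's formula in the variable $w^2$ reads
$$
U(w)=-\frac2\pi\int_0^\infty t\,\Im\frac1{w^2+t^2}\,U(\ii t)\,dt .
$$
Differentiating in the vertical direction on the real axis and integrating, we obtain
\begin{equation}\label{flux}
\int_0^\infty\partial_yU(x)\,dx=\int_0^\infty\!\!\int_0^\infty\frac{4tx\,U(\ii t)}{\pi(x^2+t^2)^2}\,dx\,dt=\frac2\pi\int_0^\infty U(\ii t)\frac{dt}t .
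\end{equation}

Take for $U$ the function with boundary values $g(2\arg\kappa_e)$. As $g$ is convex on $[0,\pi/2]$, the function $g(2\arg\kappa_e)$ is bounded and subharmonic, and is therefore at most $U$. Thus $g(2\arg\kappa)\le U\circ f$ on $\overline\Omega$. Formula~\eqref{flux} applies to both $U$ and $U\circ f$. The two left-hand sides agree, because $\partial_y(U\circ f)(x)=f'(x)\,(\partial_yU)(f(x))$. It follows that
$$
J(\kappa)\le\frac1\pi\int_0^\infty U(f(\ii t))\frac{dt}t=\frac1\pi\int_0^\infty U(\ii t)\frac{dt}t=J(\kappa_e),
$$
as claimed.
\end{proof}

\end{document}
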